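# How Much Spectral Dominance Does Coupled Structured Matrix Factorization Need for Hyperspectral Super-Resolution?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wu and Ma gave a recovery guarantee for coupled structured matrix factorization (CoSMF) in hyperspectral super-resolution. It assumes noiseless data, full rank, sparse abundances, pure pixels, and a spectral dominance condition. We keep the first four assumptions and determine how far the last can be relaxed. Suppose that there are $N\ge7$ materials, and that every ordered pair of them has a band in which the first has reflectance $0$ or $1$ and the second differs from it by at least $1-\delta$. The existing analysis needs $\delta<1/N$. Writing $N=q^2+q+1$ with $q>0$ real, we prove that every globally optimal solution recovers the image exactly when $\delta<1/(q+1)\approx1/\sqrt N$. For integer $q$ and fewer than $q$ multispectral bands, recovery can fail at $\delta=1/(q+1)$ if and only if a projective plane of order $q$ exists. For any fixed number of multispectral bands, the threshold is asymptotically sharp, and slightly beyond it the presence of a guarantee is hard to decide: recovery is always exact for $1/\delta=\sqrt N+\frac12$, whereas for $1/\delta=\sqrt N-\frac12$ it is NP-hard to distinguish exact recovery from a constant worst-case entry error, even given the ground truth.

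## 1 Introduction

Hyperspectral super-resolution (HSR) fuses a multispectral (MS) image, which has few bands, with a hyperspectral (HS) image, which has few pixels, to obtain a super-resolution (SR) image. A standard approach is to fit both images with one pair of structured factors [2, 3]. This is known as coupled structured matrix factorization (CoSMF).

Liu, Wu and Ma [1] bounded the error of every global minimizer of the CoSMF formulation in [3]. Their most demanding assumption is spectral dominance: for any two of the $N$ materials, some band must show the first with reflectance close to $1$ and the second with reflectance below $1/N$. A three-material example in [1] shows that some dominance is needed. It does not tell us whether $1/N$ is the right scale.

Other HSR guarantees concern different estimators, such as decoupled factorization [4], coupled tensor decompositions [5, 6], and methods for unregistered images [7]. Closer to our question is the uniqueness theory of non-negative matrix factorization (NMF). The sufficiently scattered condition [8], its box-constrained version [9], and the zero-window condition [10, Theorem 6] all require at least $N-1$ entries of an endmember to lie on a bound. The first is NP-hard to check [8], but this is a statement about one sufficient condition, not about recovery itself.

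We work in the noiseless setting of [1], under its rank, sparsity and pure-pixel assumptions, and make three contributions.

1. The level $1/N$ can be raised to an explicit $\delta_N\sim1/\sqrt N$. The resulting guarantee covers instances with just one entry per endmember on a bound.
2. For a fixed number of MS bands, $\delta_N$ is asymptotically optimal, and it is exactly optimal for infinitely many $N$. The extremal spurious solutions come from finite projective planes.
3. Once $1/\delta_N$ is lowered by one, deciding whether recovery is exact becomes coNP-hard. Unless P = NP, no polynomial-time test can characterize exact recovery in that range.

Our notation follows [1]. The $i$th row and $j$th column of $X$ are $x^i$ and $x_j$. The submatrix with rows $\mathcal I$ and columns $\mathcal J$ is $X^{\mathcal I}_{\mathcal J}$. Inequalities and absolute values act entrywise. The set of non-negative $N\times L$ matrices with unit column sums is $\mathcal U^{N\times L}$, and $\operatorname{rank}_+$ is the non-negative rank.

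## 2 Model

The SR image has $M$ bands and $L$ pixels. It is a mixture of $N$ materials, and it is observed without noise:

$$
\bar X=\bar A\bar S,\qquad Y_{\rm M}=F\bar X,\qquad Y_{\rm H}=\bar XG .
$$

Here $\bar A\in[0,1]^{M\times N}$ holds the endmembers and $\bar S\in\mathcal U^{N\times L}$ the abundances. The matrix $F\in\mathbb R^{m\times M}$ is the response of an MS sensor with $m\ge1$ bands. The matrix $G\in\mathcal U^{L\times L_{\rm H}}$ describes blurring and down-sampling. Every SR pixel $j$ contributes to some HS pixel, so that $\gamma_j:=\max_i g_{ji}>0$. We write

$$
\bar A'=F\bar A,\qquad \bar S'=\bar SG .
$$

## 3 Problem Statement

The CoSMF problem is

$$
\min_{A\in[0,1]^{M\times N},\ S\in\mathcal U^{N\times L}}\ \|Y_{\rm M}-FAS\|_F^2+\|Y_{\rm H}-ASG\|_F^2 . \tag{1}
$$

A *solution* means a global minimizer, that is, a feasible pair that fits both images exactly. Define the worst-case entry error

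$$
\mathrm{err}=\max_{(A,S)\text{ a solution}}\ \max_{k,j}\big|[AS-\bar X]_{kj}\big| .
$$

We say that CoSMF is *exact* if $\mathrm{err}=0$. Our question is how weak the contrast between materials can be before exactness is lost.

## 4 The Main Results

Let $K$ be the Kruskal rank of $\bar A'$. The following assumptions are taken from [1].

**Assumption 1.** Both $\bar A$ and $\bar S'$ have rank $N$.

**Assumption 2.** No column of $\bar S'$ has more than $K$ nonzero entries.

**Assumption 3.** We have $\bar S'_{\mathcal K}=I$ for some index set $\mathcal K$.

Under these assumptions the data determine $\bar X$, which can be found by the decoupled route of [4]. Our negative results therefore concern formulation (1), not the information in the data.

We describe dominance with two parameters.

**Definition 1.** Let $\eta\ge0$ and $0\le\delta<1$. The matrix $\bar A$ is *$(\eta,\delta)$-dominant* if, for every ordered pair $i\ne j$, some row $b$ of $\bar A$ or of $\mathbf 1\mathbf 1^T-\bar A$ satisfies

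$$
b_i\le\eta,\qquad b_j-b_i\ge1-\delta .
$$

Thus $\eta$ measures the distance from a reflectance bound, and $\delta$ measures the loss of contrast. A basic example is

$$
\bar A_\delta=(1-\delta)I+\delta\mathbf 1\mathbf 1^T\in\mathbb R^{N\times N}, \tag{2}
$$

in which each material has one peak over a flat background. It is $(0,\delta)$-dominant.

Let $q=\sqrt{N-3/4}-1/2$, so that $N=q^2+q+1$, and put

$$
\delta_N=\frac1{q+1}\sim\frac1{\sqrt N},\qquad
\eta_N=\frac{q^2}{(q+1)^3(2q+1)}\sim\frac1{2N}.
$$

We also need two constants, which are no larger than their namesakes in [1]:

$$
\kappa=\max_{1\le|\mathcal J|\le \min\{K,N-1\}}\frac{\sigma_{\max}(\bar A'_{\mathcal J^c})}{\sigma_{\min}(\bar A'_{\mathcal J})},\qquad
C=\max_{1\le k\le K}\sqrt{k(N-k)} .
$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold, that $N\ge7$, and that $\bar A$ is $(\eta,\delta)$-dominant with $\eta<\eta_N$ and $\delta<\delta_N$. Then every solution satisfies, at every pixel $j$,*

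$$
\|\bar A\bar s_j-As_j\|_2\le9\eta\,\sigma_{\max}(\bar A)\sqrt{1+\kappa^2}\Big(4+\frac1{\gamma_j}\Big)C .
$$

*In particular, CoSMF is exact if $\eta=0$. The same holds for $\delta=\delta_N$, unless $q$ is an integer and a projective plane of order $q$ exists.*

Let us compare this with [1]. Assumption 4 there provides an $\epsilon<1/(4N)$ such that, for all $i\neq j$, some band $k$ has

$$
\bar a_{kj}<1/N,\qquad 1-\bar a_{ki}\le\epsilon(1-N\bar a_{kj}).
$$

For $b=\mathbf 1-\bar a^k$ this gives $b_i\le\epsilon$ and

$$
b_j-b_i\ge1-\epsilon-(1-N\epsilon)\bar a_{kj}\ge1-1/N .
$$

Hence that assumption implies $(\epsilon,1/N)$-dominance. Also, $\eta_N>1/(4N)$ is equivalent to $2q^4-3q^3-5q^2-5q-1>0$, which holds for $q\ge3$. For $N\ge13$, Theorem 1 therefore contains the bound of [1] up to a factor of $9$, while allowing a contrast loss about $\sqrt N$ times larger.

Several of our examples use the *twin scene*, the $N$-material version of the scene in [1, Section 6]. It has $2N$ SR pixels. Pixels $2i-1$ and $2i$ consist purely of material $i$, and HS pixel $i$ is their average. Since $\bar S'=I$, Assumptions 1–3 hold whenever $\bar A$ has rank $N$ and $F\bar A$ has no zero column. We call such an $F$ *admissible*. Every non-negative $F$ without zero columns is admissible for a rank-$N$ matrix $\bar A$.

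**Theorem 2.**

*(a) Let $q\ge2$ be an integer, $N=q^2+q+1$, $m\le q-1$, and $\bar A=\bar A_{\delta_N}$. Take any $F,G,\bar S$ satisfying Assumptions 1–3 such that some material occurs in more SR pixels than HS pixels. Then CoSMF is exact if and only if there is no projective plane of order $q$.*

*(b) Let $p\ge m+1$ be a prime power, $N\ge p^2+p+1$, and $1/(p+1)\le\delta<1$. There is a $(0,\delta)$-dominant $\bar A$ of rank $N$ for which, on the twin scene and for every admissible $F$,*

$$
\mathrm{err}\ge\frac1{2m+4}.
$$

*(c) Let $N\ge m+3$ and $0<\eta\le1/N$. There is an $(\eta,\eta)$-dominant $\bar A$ of rank $N$ for which, on the twin scene and for every admissible $F$,*

$$
\mathrm{err}\ge\frac{N\eta}{2m+4}.
$$

When $q\ge m+1$ is a prime power, part (b) shows that the worst error over $(0,\delta)$-dominant instances jumps at $\delta=\delta_N$. It goes from zero to at least a constant that does not depend on $N$. For general $N$, take the largest prime $p\le q$. The prime number theorem then shows that the threshold is $(1+o(1))/\sqrt N$ for fixed $m$. Part (c) shows that $\eta$, unlike $\delta$, must stay on the scale $1/N$.

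Part (a) shows that the behavior at the threshold depends on the arithmetic of $N$. In its setting, recovery fails for $N=31$ and $N=57$. It is exact for $N=43$ and $N=111$, because there are no projective planes of order $6$ [11] or $10$ [12].

Beyond the threshold, one might hope to replace dominance by a finer test on the instance. Since $1/\delta_N<\sqrt N+1/2$, Theorem 1 gives exactness under $(0,\delta)$-dominance with $1/\delta=\sqrt N+1/2$. The next theorem shows what happens one unit lower.

**Theorem 3.** *Fix $m\ge1$. Consider rational inputs $(\bar A,F)$ on the twin scene that satisfy Assumptions 1–3 and for which $\bar A$ is $(0,\delta)$-dominant with*

$$
1/\delta=\sqrt N-1/2 .
$$

*It is NP-hard to distinguish inputs with $\mathrm{err}\ge1/(2m+4)$ from inputs with $\mathrm{err}=0$.*

Consequently, unless P = NP, no polynomial-time computable error bound is tight within any finite factor on this class.

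## 5 Proof of Theorem 1

We start from the reduction in [1]. Let $(A,S)$ be a solution, and set $S'=SG$ and $R=S'_{\mathcal K}\in\mathcal U^{N\times N}$. The equality $\bar A\bar S'=AS'$ and Assumption 3 give $\bar A=AR$. By Assumption 1, $A$ has full column rank and $R$ is invertible. Thus

$$
\bar A=AR,\qquad S'=R\bar S' . \tag{3}
$$

Relabeling the estimated endmembers permutes the rows of $R$ and does not change $AS$.

Dominance constrains $R$ in two ways.

**Lemma 1.** *Let $\bar A=AR$ be $(\eta,\delta)$-dominant, where $A\in[0,1]^{M\times N}$ and $R\in\mathcal U^{N\times N}$. Then*

$$
\sum_l\min\{r_{li},r_{lj}\}\le\delta\qquad(i\ne j). \tag{4}
$$

*Moreover, the two largest entries $t_1\ge t_2$ of any row of $R$ satisfy*

$$
t_2(t_1-\delta)\le\eta(t_1-t_2). \tag{5}
$$

*Proof.* Let $b$ be the row that Definition 1 gives for $(i,j)$. Since $\mathbf 1^TR=\mathbf 1^T$, we have $b=R^Ta$ for some $a\in[0,1]^N$. Therefore

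$$
\sum_l\big[a_lr_{li}+(1-a_l)r_{lj}\big]=b_i+1-b_j\le\delta ,
$$

which implies (4). Given a row $l$, choose $(i,j)$ with $r_{lj}=t_1$ and $r_{li}=t_2$. The $l$th term of the sum gives $t_1-\delta\le a_l(t_1-t_2)$. Multiply by $t_2$ and use $a_lt_2\le b_i\le\eta$. ∎

The central step is the following dichotomy.

**Proposition 1.** *In the setting of Lemma 1, suppose $N\ge7$, $\eta<\eta_N$ and $\delta\le\delta_N$. Put $\rho=(1+1/q)^2\eta$. Then one of the following holds.*

1. *After a row permutation, all off-diagonal entries of $R$ are at most $\rho$.*
2. *We have $\delta=\delta_N$, $q$ is an integer, and $(q+1)R$ is the incidence matrix of a projective plane of order $q$.*

Appendix A contains the proof. It is a weighted form of the classical double count for sets with small pairwise intersections [13, 14]. The additional work is to handle unequal weights and the leakage allowed by $\eta>0$ without any loss in the threshold.

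The passage from $R$ to the image adapts [1, Proposition 1]. We prove it in Appendix B.

**Proposition 2.** *Suppose that Assumptions 1–3 hold and that the off-diagonal entries of $R$ in (3) are at most $\rho\le1/(2N)$. Then, for every $j$,*

$$
\|\bar A\bar s_j-As_j\|_2\le4\rho\,\sigma_{\max}(\bar A)\sqrt{1+\kappa^2}\,(4+1/\gamma_j)\,C .
$$

The hypotheses of Theorem 1 exclude the second alternative of Proposition 1. Since $q\ge2$ and $\eta<\eta_N$, we have $\rho\le9\eta/4$ and

$$
\rho<\frac1{(q+1)(2q+1)}\le\frac1{2N}. \tag{6}
$$

Proposition 2 now gives Theorem 1. ∎

## 6 Can the Threshold Be Raised?

This section proves Theorem 2. A second factorization of $\bar A$ need not by itself change the image, so we first show when it does.

**Lemma 2.** *Let $\bar A=AR$ have rank $N$, where $A\in[0,1]^{M\times N}$ and $R\in\mathcal U^{N\times N}$. Fix a material $j$ and any $F$ with $m$ rows.*

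*(a) If $r_j$ has at least $m+2$ nonzero entries, and material $j$ occurs in more SR pixels than HS pixels, then $\mathrm{err}>0$.*

*(b) Let $\mathcal T_1,\dots,\mathcal T_{m+2}$ be disjoint sets whose indicator vectors are rows of $A$. If $\sum_{l\in\mathcal T_c}r_{lj}\ge\mu$ for all $c$, then $\mathrm{err}\ge\mu$ on the twin scene.*

*Proof.* Suppose that $z\in\mathbb R^N$ and $v\in\mathbb R^L$ satisfy

$$
|z|\le r_j,\quad \mathbf 1^Tz=0,\quad FAz=0,\qquad |v|\le\bar s^j,\quad G^Tv=0 .
$$

Then $S=R\bar S+zv^T$ belongs to $\mathcal U^{N\times L}$, and $AS=\bar X+Azv^T$. Both sensors annihilate the last term, so $(A,S)$ is a solution.

For (a), the $m+1$ equations on $z$ have a nonzero solution supported on $\operatorname{supp}(r_j)$. For $v$ supported on $\operatorname{supp}(\bar s^j)$, the system $G^Tv=0$ has one nontrivial equation for each HS pixel containing material $j$. It therefore has a nonzero solution as well. Scale both vectors down to meet the inequalities. Since $A$ has full column rank, $Azv^T\ne0$.

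For (b), let $z_l=\lambda_cr_{lj}$ for $l\in\mathcal T_c$, and let $z_l=0$ elsewhere. The $m+1$ equations have a solution with $\max_c|\lambda_c|=1$. The row of $A$ belonging to a maximizing $c$ gives $\|Az\|_\infty\ge\mu$. Take $v=e_{2j-1}-e_{2j}$. ∎

A projective plane of order $p$ has $p^2+p+1$ points and as many lines. Each line has $p+1$ points, each point lies on $p+1$ lines, and any two lines meet exactly once. Such a plane exists for every prime power $p$. Its point–line incidence matrix $P$ satisfies

$$
P^TP=pI+\mathbf 1\mathbf 1^T . \tag{7}
$$

We will also use the inequality

$$
\lfloor x/d\rfloor\ge(x+1)/(2d)\qquad\text{for integers }x\ge d\ge1 . \tag{8}
$$

**Part (a).** If there is no plane of order $q$, Theorem 1 gives exactness. If there is one, (7) reads

$$
\bar A_{\delta_N}=P^T\cdot\frac P{q+1}.
$$

Every column of the second factor has $q+1\ge m+2$ nonzero entries, so Lemma 2(a) applies.

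**Part (b).** Let $P$ belong to a plane of order $p$, and let $n=p^2+p+1$. Put

$$
R=\operatorname{diag}\Big(\frac P{p+1},\,I_{N-n}\Big),\qquad \alpha=\frac{(1-\delta)(p+1)}p\in(0,1].
$$

Obtain $A_0$ from $\bar A_\delta$ by replacing its leading $n\times n$ block with $\mathbf 1\mathbf 1^T-\alpha(\mathbf 1\mathbf 1^T-P^T)$. The entries of $A_0$ lie in $[0,1]$, and (7) gives $A_0R=\bar A_\delta$.

Choose $m+2$ disjoint subsets of one line, each of size $\lfloor(p+1)/(m+2)\rfloor$. Append their indicators as rows to $A_0$, call the result $A$, and set $\bar A=AR$. This matrix contains the rows of $\bar A_\delta$, so it has rank $N$ and is $(0,\delta)$-dominant. Lemma 2(b) and (8) give the bound.

**Part (c).** Let $R$ be the identity with its last column replaced by $(\eta,\dots,\eta,1-(N-1)\eta)^T$. This matrix is invertible. It is also $(\eta,\eta)$-dominant: for the pair $(i,j)$, use $\mathbf 1-r^i$ if $i<N$, and use $r^j$ if $i=N$.

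Let $A$ consist of $I_N$ and the indicators of $m+2$ disjoint subsets of $\{1,\dots,N-1\}$, each of size $\lfloor(N-1)/(m+2)\rfloor$. Then $\bar A=AR$ contains the rows of $R$. Lemma 2(b) with $j=N$, together with (8), gives the bound. ∎

## 7 Can Recovery Be Checked Beyond the Threshold?

This section proves Theorem 3. We use the theorem of Vavasis [15] that the following problem is NP-hard: given a non-negative rational matrix $B_0$ of rank $r\ge1$, decide whether $\operatorname{rank}_+(B_0)=r$.

The idea is to use an affine plane in place of a projective one. An affine plane of order $p$ has $p$ more lines than points. A spurious solution built from its points thus has $p$ endmembers left over, and we force these to factor a prescribed matrix.

**The plane.** Let $B_0$ have $n_0$ columns, and let $p$ be the smallest prime with $p\ge\max\{n_0+2,m+2,7\}$. By Bertrand's postulate, $p$ is at most twice this maximum. The plane $\mathbb F_p^2$ has $p^2$ points and $N=p^2+p$ lines, which will index the materials. The lines form parallel classes $\mathcal C_0,\dots,\mathcal C_p$, each containing $p$ lines. From now on, $P\in\{0,1\}^{p^2\times N}$ is the incidence matrix of this plane. It has rank $p^2$, since $PP^T=pI+\mathbf 1\mathbf 1^T$.

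**The embedded matrix.** The matrix $B_1=\operatorname{diag}(B_0,I_{p-r})$ has rank $p$. Its number of columns $n_1$ satisfies $p\le n_1\le2p-2$. Every term of a non-negative rank-one decomposition of $B_1$ lies within one diagonal block, so $\operatorname{rank}_+(B_1)=\operatorname{rank}_+(B_0)+p-r$.

We spread the columns of $B_1$ over the lines. Choose independent columns $y_1,\dots,y_p$, and assign $y_c$ to a line of $\mathcal C_c$. Assign the other $n_0-r\le p-1$ columns to distinct unused lines of $\mathcal C_1$. Let $\Sigma$ be the set of the $n_1$ lines used, and assign zero columns to all other lines. Call the resulting $N$-column matrix $B$.

The sums of the columns of $B$ over $\mathcal C_1,\dots,\mathcal C_p$ have the form $y_1+e,y_2,\dots,y_p$. If they are dependent, double $y_1$, which makes them independent. Finally, scale $B$ so that the entries of each column $j$ have sum $\sigma_j\le\theta:=1/(12p^2)$. These operations preserve the rank and the non-negative rank. Hence

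$$
\operatorname{rank}_+(B)=p\iff\operatorname{rank}_+(B_0)=r . \tag{9}
$$

**The endmembers.** Let the rows of $T$ be the indicators of the following subsets of $\mathbb F_p^2$:

- every single point;
- the complement of every line;
- $m+2$ disjoint subsets of a fixed line $j_0$, each of size $\lfloor p/(m+2)\rfloor$.

Define

$$
D=\operatorname{diag}\Big(\frac1{p+\sigma_1},\dots,\frac1{p+\sigma_N}\Big),\qquad
\bar A=\begin{bmatrix}B\\TP\end{bmatrix}D . \tag{10}
$$

The entries of $\bar A$ lie in $[0,1]$. We take the twin scene, and we let $F$ average over $m$ consecutive groups of bands. The construction takes polynomial time.

To check the rank, suppose $u^TP=w^TB$. Each point lies on one line of every class, so the entries of $u^TP$ have the same sum over every class. Since $B$ vanishes on $\mathcal C_0$, this sum is zero. Thus $w$ annihilates the $p$ independent class sums of $B$. These span the column space of $B$, so $w^TB=0$. The two row spaces therefore meet trivially, and $\operatorname{rank}\bar A=p^2+p=N$. As $F$ is admissible, Assumptions 1–3 hold.

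To check dominance, take the row $b$ of $\bar A$ that belongs to the complement of line $i$. It has $b_i=0$ and, for $j\neq i$,

$$
b_j\ge\frac{p-1}{p+\theta}=1-\frac{1+\theta}{p+\theta}.
$$

This suffices, because

$$
\frac{p+\theta}{1+\theta}\ge p-p\theta\ge p-\frac1{8p+4}\ge\sqrt N-\frac12 .
$$

The last step is $\sqrt{a^2-1/4}\le a-1/(8a)$ with $a=p+1/2$.

**The two cases.** Suppose $\operatorname{rank}_+(B)=p$. Write $B=WH$ with $W,H\ge0$ and inner dimension $p$. The matrix $W$ has no zero column, so we may normalize it to have unit column sums. Then $H$ has column sums $\sigma_j$, and $\bar A=AR$ with

$$
A=\begin{bmatrix}W&0\\0&T\end{bmatrix}\in[0,1]^{M\times N},\qquad
R=\begin{bmatrix}H\\P\end{bmatrix}D\in\mathcal U^{N\times N}.
$$

Lemma 2(b) for material $j_0$, together with (8), gives

$$
\mathrm{err}\ge\frac{\lfloor p/(m+2)\rfloor}{p+1}\ge\frac1{2m+4}.
$$

The converse must account for every possible solution. It is proved in Appendix C.

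**Proposition 3.** *For the instance (10), if $\mathrm{err}>0$, then $\operatorname{rank}_+(B)=p$.*

By (9), yes-instances of Vavasis's problem yield $\mathrm{err}\ge1/(2m+4)$, and no-instances yield $\mathrm{err}=0$. This proves Theorem 3. ∎

## 8 Conclusion

In the noiseless, full-rank, sparse and pure-pixel setting of [1], CoSMF tolerates a contrast loss of about $1/\sqrt N$, provided that the dominant bands come close enough to a reflectance bound. For a fixed number of MS bands, projective planes show that this level is asymptotically optimal. Affine planes show that exactness is already coNP-hard to decide just beyond it. We have not addressed the tightness of the factors $\sigma_{\max}(\bar A)$, $\kappa$, $\gamma_j$ and $C$. A factor of about two also remains, for large $N$, between $\eta_N$ and the level $1/N$ in Theorem 2(c).

## Appendix

### A. Proof of Proposition 1

Let $t_1\ge t_2$ denote the two largest entries of a row of $R$. Call the row *heavy* if $t_1>\delta_N$ and $t_2\le\rho$, and *light* otherwise. By (6) we have $\rho<\delta_N$, so a heavy row has a unique largest entry. We say that the column containing this entry *owns* the row.

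First, we show that every light row satisfies

$$
(2q+1)t_1+q^2t_2\le q+1, \tag{11}
$$

with equality only if $t_1=t_2=\delta_N$. The left side equals $(q+1)^2t_1-q^2(t_1-t_2)$, which settles the case $t_1\le\delta_N$. If $t_1>\delta_N$, then $t_2>\rho$, and (5) gives

$$
0<t_2(t_1-\delta_N)\le\eta(t_1-t_2).
$$

Hence $\eta>0$, $t_1>t_2$, and

$$
t_1-\delta_N<\frac\eta\rho(t_1-t_2)=\frac{q^2}{(q+1)^2}(t_1-t_2).
$$

This is the strict form of (11).

Second, let $\mathcal D$ be the set of columns that own no row, and let $n=|\mathcal D|$. If $n=0$, each of the $N$ columns owns exactly one of the $N$ rows, and the first alternative holds. Assume $n\ge1$. For a light row $l$, define

$$
w_l=\sum_{j\in\mathcal D}r_{lj},\qquad
c_l=\sum_{i,j\in\mathcal D,\ i\ne j}\min\{r_{li},r_{lj}\},
$$

where the second sum runs over ordered pairs. We claim that

$$
c_l\ge(2q+1)w_l-(q+1). \tag{12}
$$

Let $t_1'\ge t_2'$ be the two largest entries of the row within $\mathcal D$, with $t_2'=0$ if $n=1$. They are at most $t_1$ and $t_2$ respectively, so they satisfy (11) too. Let $x_1,\dots,x_{n-1}$ be the entries within $\mathcal D$ that remain after removing one copy of $t_1'$, and let $u=\sum_ix_i=w_l-t_1'$.

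If $t_2'=0$, then $c_l=u=0$, and (12) follows from (11). Otherwise we have

$$
\min\{x_i,x_j\}\ge x_ix_j/t_2'\qquad\text{for all }i,j,\text{ including }i=j. \tag{13}
$$

Pairs involving the removed entry contribute $2u$ to $c_l$. Therefore

$$
c_l=u+\sum_{i,j}\min\{x_i,x_j\}\ge u+\frac{u^2}{t_2'}
=(2q+1)u-q^2t_2'+\frac{(u-qt_2')^2}{t_2'} . \tag{14}
$$

Substituting $u=w_l-t_1'$ and applying (11) proves (12).

Third, we sum over the light rows. Let $\ell$ be their number. There are at least $N-n$ heavy rows, so $\ell\le n$. A column in $\mathcal D$ has an entry of at most $\rho$ in each heavy row. Thus (4) and (12) give

$$
n(n-1)\delta\ \ge\sum_{l\text{ light}}c_l\ \ge\ (2q+1)\,n\big(1-(N-\ell)\rho\big)-(q+1)\ell .
$$

Multiply by $(q+1)/n$, and use (6) and $N=q^2+q+1$:

$$
\begin{aligned}
n-1&\ge(q+1)(n-1)\delta\\
&\ge(q+1)(2q+1)-(N-\ell)-(q+1)^2\ell/n\\
&=n-1+(n-\ell)\Big(\frac{(q+1)^2}n-1\Big)\ \ge\ n-1 .
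\end{aligned}
$$

The last step uses $\ell\le n\le N<(q+1)^2$.

Finally, all these inequalities must be equalities. Since the first inequality in (6) is strict, we get $\ell=N$. Hence $n=N$ and $\delta=\delta_N$. Equality then holds in (12) for every row and in (4) for every pair of columns.

In each row, equality in (11) gives $t_1=t_2=\delta_N$. Equality in (13) with $i=j$ shows that every entry is $0$ or $\delta_N$. The square in (14) vanishes, so $u=q\delta_N$. Thus $q$ is an integer, and $(q+1)R$ is a zero–one matrix with $q+1$ ones in every row and column. By equality in (4), any two of its columns have exactly one common one. It is therefore the incidence matrix of a projective plane of order $q$. ∎

### B. Proof of Proposition 2

We first bound the singular values of $R$. Any principal submatrix of $R$ can be written as

$$
\Delta+\frac\rho2(\mathbf 1\mathbf 1^T-I)+E .
$$

Here $\Delta$ is diagonal with entries at least $1-(N-1)\rho$, and $E$ has zero diagonal and entries of magnitude at most $\rho/2$. Since $\|E\|_2\le(N-1)\rho/2$, the quadratic form of the submatrix is at least $1-3N\rho/2\ge1/4$ on unit vectors. Its smallest singular value is therefore at least $1/4$.

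Fix a pixel $j$, and choose an HS pixel $i$ with $g_{ji}=\gamma_j$. Put

$$
\mathcal J=\operatorname{supp}(\bar s_i'),\qquad\mathcal I=\mathcal J^c,\qquad y=R^{-1}s_j,\qquad d=y-\bar s_j .
$$

Then $As_j-\bar A\bar s_j=\bar Ad$, and the MS equations give $\bar A'd=0$. Since $1\le|\mathcal J|\le K$, the matrix $\bar A'_{\mathcal J}$ has full column rank. If $\mathcal I$ is empty, then $d=0$ and we are done. Otherwise, $\bar A'_{\mathcal J}d^{\mathcal J}=-\bar A'_{\mathcal I}d^{\mathcal I}$ gives

$$
\|d\|_2\le\sqrt{1+\kappa^2}\,\|d^{\mathcal I}\|_2 .
$$

From $\gamma_j\bar s_j\le\bar s_i'$ we get $\bar s_j^{\mathcal I}=0$, so $d^{\mathcal I}=y^{\mathcal I}$. For $l\in\mathcal I$, equation (3) yields

$$
\gamma_js_{lj}\le s'_{li}=\sum_{k\in\mathcal J}r_{lk}\bar s'_{ki}\le\rho .
$$

We also have $\|y\|_2\le4\|s_j\|_2\le4$ and $\|R^{\mathcal I}_{\mathcal J}\|_2\le\rho\sqrt{|\mathcal I||\mathcal J|}$. Applying these bounds to the identity $R^{\mathcal I}_{\mathcal I}y^{\mathcal I}=s_j^{\mathcal I}-R^{\mathcal I}_{\mathcal J}y^{\mathcal J}$, we obtain

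$$
\|d^{\mathcal I}\|_2\le4\Big(\frac{\rho\sqrt{|\mathcal I|}}{\gamma_j}+4\rho\sqrt{|\mathcal I||\mathcal J|}\Big)\le4\rho\Big(4+\frac1{\gamma_j}\Big)C .
$$

The proposition follows from $\|\bar Ad\|_2\le\sigma_{\max}(\bar A)\|d\|_2$. ∎

### C. Proof of Proposition 3

Take a solution with $AS\ne\bar X$, and let $R$ be as in (3). By Proposition 2 with $\rho=0$, the matrix $R$ is not a permutation matrix. Every row of $\bar A$ is a non-negative combination of rows of $R$. We count the supports that this requires, in the spirit of the zero-pattern arguments for prime matrices [16].

Call a row of $R$ *inner* if its support lies in $\Sigma$, and *outer* otherwise. The rows of $BD$ vanish outside $\Sigma$, so they are non-negative combinations of inner rows alone. It suffices to show that $R$ has at least $p^2$ outer rows. There are then at most $p$ inner rows, which gives $\operatorname{rank}_+(B)\le p=\operatorname{rank}B$.

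Divide the lines outside $\Sigma$ into two sets. Let $\Gamma$ contain those $j$ for which some row of $R$ has support exactly $\{j\}$, and let $\Lambda$ contain the rest.

First, we show that $\Lambda\neq\emptyset$. Suppose otherwise. For each $j\notin\Sigma$, delete column $j$ of $R$ and one row with support $\{j\}$. This leaves a matrix $R^\circ\in\mathcal U^{n_1\times n_1}$ with $\bar A_\Sigma=A^\circ R^\circ$, where $A^\circ$ consists of the matching columns of $A$. The matrix $\bar A_\Sigma$ is $(0,\delta)$-dominant, $n_1\ge7$, and

$$
1/\delta>p-\tfrac12>\sqrt{2p}+\tfrac12>1/\delta_{n_1}.
$$

By Proposition 1, $R^\circ$ is a permutation matrix. Each undeleted row of $R$ thus contains a $1$. By (5) with $\eta=0$, it contains no other nonzero entry. Hence $R$ is a permutation matrix, a contradiction.

Second, we find outer rows. Call a point *covered* if it lies on a line of $\Lambda$, and let $h$ be the number of uncovered points. Since $\Lambda\neq\emptyset$, we have $h\le p^2-p$.

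Let the point $x$ lie on $j\in\Lambda$. The matrix $\bar A$ has a row whose support is exactly the set of lines through $x$. Some row of $R$ therefore has a support that contains $j$ and consists of lines through $x$. This row is outer. Since $j\notin\Gamma$, its support contains a second line, and the two lines determine $x$. Distinct covered points thus give distinct outer rows, none of which has a singleton support. Adding the rows that define $\Gamma$, we find at least

$$
p^2-h+|\Gamma|
$$

outer rows.

Third, we show that $|\Gamma|\ge h$. Every line through an uncovered point belongs to $\Sigma\cup\Gamma$. The case $h=0$ is trivial. If $h=1$, the line of $\mathcal C_0$ through the uncovered point is not in $\Sigma$, so it is in $\Gamma$.

Now let $2\le h\le p^2-p$, and let $h_j$ be the number of uncovered points on line $j$. Each point lies on $p+1$ lines, and each pair of points lies on one line. Hence

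$$
\sum_jh_j=h(p+1),\qquad\sum_jh_j^2=h(h+p).
$$

By the Cauchy–Schwarz inequality, at least $h(p+1)^2/(h+p)$ lines contain an uncovered point. The function

$$
f(h)=\frac{h(p+1)^2}{h+p}-h
$$

is concave, and its values at the ends of the interval are

$$
f(2)=2p-2+\frac2{p+2},\qquad f(p^2-p)=\frac{(p-1)(2p+1)}p .
$$

Both are at least $2p-2\ge|\Sigma|$. It follows that $|\Gamma|\ge h+f(h)-|\Sigma|\ge h$, so $R$ has at least $p^2$ outer rows. ∎
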